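# A Direct Proof of Tractability for Trust-Based Hypothesis Testing with Malicious Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the theorem of Cavorsi, Akgün, Yemini, Goldsmith, and Gil that their Adversarial Generalized Likelihood Ratio Test (A-GLRT) can be computed exactly in polynomial time. The original proof solves two nested optimization problems and combines their solutions. Ours uses one factorization of the likelihood, which gives an explicit formula for the maximum. For $N$ robots, the formula lowers the cost from $\mathcal O(N^3)$ to $\mathcal O(N^2)$, and a short refinement lowers it to $\mathcal O(N)$ for a fixed set of trust values. We also give a short proof, with an explicit error bound, of their optimality theorem for the Two Stage Approach (2SA) when the proportion of malicious robots is known. We show that this second guarantee can fail when only an upper bound on the proportion is known, and we repair the algorithm for that case.

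## I. Introduction

A Fusion Center (FC) must decide whether an event has occurred from one-bit reports sent by $N$ robots. Some robots, possibly most, are malicious. Each report comes with a *trust value*, which is noisy evidence about the legitimacy of its sender. Cavorsi et al. [1] introduced two decision methods for this setting and proved one theorem about each.

Our main subject is the theorem for the A-GLRT [1, Theorem 2]. This test maximizes a likelihood over $2^N$ assignments of robot identities and a continuous attack parameter. The theorem confines the optimal parameter to at most $N^2+1$ fractions and computes the maximum with $\mathcal O(N)$ comparisons per fraction. The proof in [1] first optimizes the parameter for fixed identities. It then exchanges the order of maximization and optimizes the identities for a fixed parameter. Finally, it uses the solution of the first problem to restrict the second.

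We observe that *the two unknowns do not interact once we fix how many zeros and how many ones are attributed to malicious robots.* The likelihood is then a function of the identities times a function of the parameter, and the maximum of each factor can be written down. This removes the exchange of maxima, the optimization of identities for each parameter value, and the step linking the two problems. The result is Theorem 2 below. Its proof needs no lemmas, gives a faster algorithm, and also covers both extensions of the A-GLRT in [1].

We treat the 2SA theorem [1, Theorem 1] as well. The two treatments are independent, so the main proof in Section V-A can be read directly after Section III.

## II. Related Works

When all sensor statistics are known, the optimal fusion rule is a weighted vote [4]. With misbehaving sensors of unknown statistics, the authors of [5] estimate the unknowns iteratively by expectation maximization. The authors of [6] assume a known attack probability and sum the likelihood over all malicious sets of a given size by dynamic programming.

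The exact maximization with trust values is due to [1], which has a conference version [2] and a journal version [3]. We know of no proof of it by another method. Our comparisons and corrections refer to [1]; we have not examined the full text of [3].

Our tools are familiar. The maximum likelihood estimate of a Bernoulli parameter is classical and is also used in [1, Lemma 6]. Replacing a search over subsets by a search over prefixes of a sorted list is the principle of Neill's fast subset scan [7]. The refinement in Section V-B adapts the breakpoint argument of Speakman et al. [8]. Our proof for the 2SA keeps the observations behind [1, Lemmas 1 and 3] and replaces the use of explicit binomial expansions by a standard coupling.

## III. Problem Formulation

We use the model of [1]. The event is $\Xi\in\{0,1\}$, and $\mathcal H_h$ is the hypothesis $\Xi=h$, with prior probability $\pi_h>0$. Robot $i$ has an unknown identity $t_i\in\{0,1\}$. The FC receives from it a report $y_i\in\{0,1\}$ and a trust value $a_i$.

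**Definition 1 (Legitimate and malicious robots).** A robot with $t_i=1$ is *legitimate*. Its false alarm and missed detection probabilities $P_{\rm FA,L},P_{\rm MD,L}\in(0,1/2)$ are known. A robot with $t_i=0$ is *malicious*. Its corresponding probabilities $P_{\rm FA,M},P_{\rm MD,M}\in[0,1]$ are unknown and are shared by all malicious robots.

**Assumption 1.** Trust values lie in a finite set $\mathcal A$ and have known probabilities $p_\alpha(a|t_i)>0$ that do not depend on $\Xi$. Given $\Xi$ and $\boldsymbol t$, all reports and trust values are independent.

Empty products and $0^0$ equal $1$. Arithmetic operations and comparisons have unit cost.

### A. The objective of the FC

The 2SA has two parameters, a threshold $\gamma$ and a tie-break probability $p$. Its first stage trusts robot $i$ if the ratio $p_\alpha(a_i|1)/p_\alpha(a_i|0)$ exceeds $\gamma$. If the ratio equals $\gamma$, it trusts the robot independently with probability $p$. Its second stage chooses $\mathcal H_1$ exactly when

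$$
\sum_{i\text{ trusted}}\big[w_1y_i-w_0(1-y_i)\big]\ \ge\ \log\frac{\pi_0}{\pi_1},\tag{1}
$$

where $w_1=\log\frac{1-P_{\rm MD,L}}{P_{\rm FA,L}}>0$ and $w_0=\log\frac{1-P_{\rm FA,L}}{P_{\rm MD,L}}>0$.

**Problem 1.** The number of malicious robots is known to lie in a nonempty set $\mathcal K\subseteq\{0,\dots,N\}$. Let $W(\gamma,p)$ be the largest error probability of the 2SA over all admissible $\boldsymbol t$, $P_{\rm FA,M}$, and $P_{\rm MD,M}$. Minimize $W$.

For the A-GLRT, fix a hypothesis. Let $b$ and $q$ be the probabilities that a legitimate and a malicious robot, respectively, report $0$. Thus $(b,q)=(P_{\rm MD,L},P_{\rm MD,M})$ under $\mathcal H_1$, and $(b,q)=(1-P_{\rm FA,L},1-P_{\rm FA,M})$ under $\mathcal H_0$. The likelihood of the data is

$$
L(\boldsymbol t,q)=\prod_{i:t_i=1}p_\alpha(a_i|1)\,b^{1-y_i}(1-b)^{y_i}\prod_{i:t_i=0}p_\alpha(a_i|0)\,q^{1-y_i}(1-q)^{y_i}.\tag{2}
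$$

Let $L_h^*$ be its maximum over $\boldsymbol t\in\{0,1\}^N$ and $q\in[0,1]$ under $\mathcal H_h$. The A-GLRT chooses $\mathcal H_1$ exactly when $L_1^*/L_0^*>\pi_0/\pi_1$.

**Problem 2.** Compute $L_0^*$ and $L_1^*$ exactly and efficiently.

## IV. Two Stage Approach

### A. Two Stage Approach Algorithm

Let $E_M(\gamma,p)$ be the error probability when exactly $M$ robots are malicious and all of them report $1-\Xi$. By symmetry, it does not matter which robots they are. Define

$$
\Gamma_t=\left\{\frac{p_\alpha(a|1)}{p_\alpha(a|0)}:a\in\mathcal A\right\},\qquad \Gamma_p=\{0,\delta_p,2\delta_p,\dots,1\}.
$$

> **Algorithm 1 (2SA).**
> 1. Choose $(\hat\gamma,\hat p)\in\Gamma_t\times\Gamma_p$ to minimize $\max_{M\in\mathcal K}E_M$.
> 2. Run the two stages with these parameters.

When the proportion $m$ of malicious robots is known, $\mathcal K=\{mN\}$ and this is Algorithm 1 of [1].

**Theorem 1.** *The function $W$ has a global minimizer $(\gamma^*,p^*)\in\Gamma_t\times[0,1]$, and*

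$$
W(\hat\gamma,\hat p)-W(\gamma^*,p^*)\ \le\ d(\delta_p):=\min_{p\in\Gamma_p}W(\gamma^*,p)-W(\gamma^*,p^*)\ \le\ N\delta_p .
$$

*Proof.* Replacing every malicious report by $1-\Xi$ leaves the trusted set unchanged and can only move the sum in (1) toward the wrong decision. Hence $W=\max_{M\in\mathcal K}E_M$, and Algorithm 1 minimizes $W$ on the grid.

Break ties using independent uniform variables $U_i\in[0,1)$, trusting a tied robot when $U_i<p$. Two values $p,p'$ give the same decision unless some $U_i$ lies between them. Thus every $E_M$, and hence $W$, is $N$-Lipschitz in $p$.

A threshold $\gamma\notin\Gamma_t$ gives the same rule as $(\gamma',0)$, where $\gamma'$ is the largest element of $\Gamma_t$ below $\gamma$. If there is no such element, it gives the same rule as $(\min\Gamma_t,1)$. So $W$ attains its global minimum on the compact set $\Gamma_t\times[0,1]$. The first inequality holds because the grid contains $\{\gamma^*\}\times\Gamma_p$. The second follows by rounding $p^*$ to the grid. ∎

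### B. Limits of the Two Stage Approach Under an Upper Bound

Given only an upper bound $\overline m$ on the proportion, the algorithm of [1] minimizes $E_{\overline mN}$ alone. This relies on [1, Lemma 2], which asserts that the largest admissible $M$ is the worst. However, making a robot malicious also changes its chance of being trusted. The next result shows that the maximum over $\mathcal K$ in Algorithm 1 cannot be dropped.

**Proposition 1.** *There are an instance with $N=11$ and $\mathcal K=\{0,\dots,9\}$ and a constant $\epsilon>0$ such that, for every $\delta_p$, every minimizer of $E_9$ on $\Gamma_t\times\Gamma_p$ has $W\ge\min W+\epsilon$.*

*Proof.* Take $\pi_0=P_{\rm FA,L}=P_{\rm MD,L}=2/5$. Then (1) chooses $\mathcal H_0$ exactly when trusted zeros outnumber trusted ones by at least two. With $k$ trusted legitimate robots and $j$ trusted robots reporting $1-\Xi$, the error probabilities are as follows.

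| $(k,j)$ | $(1,0)$ | $(2,0)$ | $(3,0)$ | $(2,1)$ | $(3,1)$ |
|---|---|---|---|---|---|
| False alarm | $1$ | $16/25$ | $98/125$ | $1$ | $98/125$ |
| Missed detection | $0$ | $4/25$ | $8/125$ | $4/25$ | $44/125$ |
| $625\times$ total error | $250$ | $220$ | $220$ | $310$ | $328$ |

Let $\eta$ be the probability of discarding a legitimate robot and $z$ the probability of trusting a malicious one. Then $F_M:=625E_M-220$ is a polynomial in $(\eta,z)$. The outcomes with at most one misclassified robot give

$$
F_9=60\eta+810z+\mathcal O\big((\eta+z)^2\big),\qquad F_8=864z+\mathcal O\big((\eta+z)^2\big).\tag{3}
$$

Each $F_M$ is nondecreasing in $z$, because an additional false report cannot correct an error. When $z=0$, rule (1) is the Bayes test for the trusted reports, so additional legitimate reports cannot increase its error. Hence $F_M(\eta,0)$ is nondecreasing in $M$ and in $\eta$.

For small $\tau>0$, let $\mathcal A=\{1,2,3\}$ and

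$$
p_\alpha(\cdot|1)=(1-14\tau-\tau^2,\ 14\tau,\ \tau^2),\qquad p_\alpha(\cdot|0)=(\tau^2,\ \tau,\ 1-\tau-\tau^2).
$$

All implied constants below are independent of $p$ and $\delta_p$. The three thresholds in $\Gamma_t$ behave as follows.

1. The highest has $\eta\ge14\tau$, so $F_9\ge F_9(14\tau,0)=840\tau+\mathcal O(\tau^2)$.
2. The middle one has $\eta=14(1-p)\tau+\tau^2$ and $z=p\tau+\tau^2$, so $F_9=(840-30p)\tau+\mathcal O(\tau^2)$.
3. The lowest has $\eta\le\tau^2$ and $z\ge\tau$.

Every grid contains the middle threshold with $p=1$, where $F_9=810\tau+\mathcal O(\tau^2)$. A grid minimizer of $E_9$ therefore uses either the lowest threshold or the middle one with $p=1-\mathcal O(\tau)$. In both cases $\eta=\mathcal O(\tau^2)$ and $z\ge\tau-\mathcal O(\tau^2)$. By (3) and monotonicity in $z$, it has $F_8\ge864\tau-\mathcal O(\tau^2)$.

In contrast, the middle threshold with $p=0$ has $z=\tau^2$. For every $M\le9$, it gives

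$$
F_M\le F_9(14\tau+\tau^2,0)+\mathcal O(\tau^2)=840\tau+\mathcal O(\tau^2).
$$

The two values of $W$ differ by at least $(24\tau-\mathcal O(\tau^2))/625$. Fixing a sufficiently small $\tau$ proves the claim. ∎

## V. Adversarial Generalized Likelihood Ratio Test

### A. A-GLRT Algorithm

Fix either hypothesis, and define the positive numbers

$$
c_i=p_\alpha(a_i|1)\,b^{1-y_i}(1-b)^{y_i},\qquad r_i=\frac{p_\alpha(a_i|0)}{c_i},\qquad C=\prod_{i=1}^Nc_i .
$$

Suppose that $n_0$ robots report $0$ and $n_1$ report $1$. Let $A_u$ be the product of the $u$ largest $r_i$ among the former, and let $B_v$ be the product of the $v$ largest among the latter. Set

$$
T(u,v)=C\,A_uB_v\,\frac{u^uv^v}{(u+v)^{u+v}},\qquad 0\le u\le n_0,\quad 0\le v\le n_1 .
$$

**Theorem 2 (Main theorem).** *Let $\mathcal P$ be the set of fractions $j/k$ with integers $0\le j\le k$ and $1\le k\le N$. For all reports and trust values,*

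$$
\max_{\boldsymbol t\in\{0,1\}^N,\ q\in[0,1]}L(\boldsymbol t,q)=\max_{u,v}T(u,v).\tag{4}
$$

*Every maximizer $(\boldsymbol t^*,q^*)$ has $q^*\in\mathcal P$, unless $\boldsymbol t^*=(1,\dots,1)$, in which case $q^*$ is arbitrary and may be taken in $\mathcal P$. Moreover, $|\mathcal P|\le N^2+1$. After $\mathcal O(N\log N)$ preprocessing, the maximum is found by examining $\mathcal O(N^2)$ candidates with $q\in\mathcal P$, at cost $\mathcal O(1)$ each.*

*Proof.* Consider the vectors $\boldsymbol t$ that declare malicious exactly $u$ robots reporting $0$ and $v$ robots reporting $1$. For these vectors, (2) reads

$$
L(\boldsymbol t,q)=C\cdot\Big(\prod_{i:t_i=0}r_i\Big)\cdot q^u(1-q)^v.\tag{5}
$$

The middle factor depends only on $\boldsymbol t$. Its maximum is $A_uB_v$, attained by taking the largest $r_i$ in each group. The last factor depends only on $q$. If $u=v=0$, it equals $1$. Otherwise its derivative on $(0,1)$ has the sign of $u-(u+v)q$, so its unique maximizer on $[0,1]$ is $u/(u+v)\in\mathcal P$. The maximum of (5) is therefore $T(u,v)$. This proves (4) and the claim about $q^*$.

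Each nonzero element of $\mathcal P$ is $j/k$ with $1\le j,k\le N$, so $|\mathcal P|\le N^2+1$. Sorting, running products, and repeated squaring give $C$ and all $A_u$, $B_v$, and $k^k$ in $\mathcal O(N\log N)$ operations. Each of the $(n_0+1)(n_1+1)$ values $T(u,v)$ then costs $\mathcal O(1)$. ∎

This contains [1, Theorem 2], with the cost per candidate reduced from $\mathcal O(N)$ to $\mathcal O(1)$. The convention for $\boldsymbol t^*=(1,\dots,1)$ is unavoidable, since $L$ then does not depend on $q$. The proof in [1] adopts the same convention.

> **Algorithm 2 (A-GLRT).**
> 1. For each hypothesis $\mathcal H_h$, sort the $r_i$ within the two report groups and form the products $A_u$ and $B_v$.
> 2. Set $L_h^*=\max_{u,v}T(u,v)$.
> 3. Return $\mathcal H_1$ if $\pi_1L_1^*>\pi_0L_0^*$, and $\mathcal H_0$ otherwise.

**Corollary 2.1.** *Algorithm 2 computes the A-GLRT exactly in $\mathcal O(N^2)$ operations.*

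*Proof.* Apply Theorem 2 under each hypothesis. ∎

### B. Reducing the Number of Candidates

The following refinement is not needed for Theorem 2. It shows that most values of $T$ can be skipped. Put $\theta_i=1/r_i$ if $y_i=0$ and $\theta_i=1-1/r_i$ if $y_i=1$. Define

$$
u(x)=|\{i:y_i=0,\ \theta_i\le x\}|,\qquad v(x)=|\{i:y_i=1,\ \theta_i>x\}| .
$$

**Proposition 2.** *The maximum in (4) is attained at $(u(x),v(x))$ for some $x\in\{-\infty,\theta_1,\dots,\theta_N\}$. Consequently, the A-GLRT can be computed in $\mathcal O(N\log N)$ operations, and in $\mathcal O(N)$ operations when $|\mathcal A|$ is fixed.*

*Proof.* Let $q^*$ be the parameter of a maximizer. Declaring robot $i$ malicious multiplies the likelihood by $r_iq^*$ if $y_i=0$ and by $r_i(1-q^*)$ if $y_i=1$. This factor is at least $1$ for the robots counted by $u(q^*)$ and $v(q^*)$, and at most $1$ for the others. Hence $(u(q^*),v(q^*))$ is optimal. Both counts are unchanged if $q^*$ is lowered to the largest listed $x\le q^*$.

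Sorting the $\theta_i$ produces all of the at most $N+1$ pairs in $\mathcal O(N\log N)$ operations. Finally, $r_i$ and $\theta_i$ depend only on $(a_i,y_i)$. For fixed $|\mathcal A|$, sorting can therefore be replaced by counting, and at most $2|\mathcal A|+1$ values of $T$ are needed. Each takes $\mathcal O(N)$ operations to compute directly. ∎

### C. Including Prior Knowledge

**Corollary 2.2.** *For any weights $\omega(0),\dots,\omega(N)\ge0$,*

$$
\max_{\boldsymbol t,q}\ \omega\big(|\{i:t_i=0\}|\big)\,L(\boldsymbol t,q)=\max_{u,v}\ \omega(u+v)\,T(u,v).
$$

*Proof.* The weight is constant on each class of vectors considered in (5). ∎

The choice $\omega(k)=\rho^k(1-\rho)^{N-k}$ models robots that are independently malicious with probability $\rho$. The indicator of $k\le\overline mN$ imposes an upper bound on their number. These are the two extensions in [1, Section V-C], and both now take $\mathcal O(N^2)$ operations.

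For the second extension, the ranking must use ratios. Algorithm 3 of [1] instead ranks robots by the difference between their malicious and legitimate likelihood factors. Suppose that two robots have factors proportional to $(6,3)$ and $(3,1)$, and that at most one may be malicious. Ranking by differences selects the first robot and gives $6\cdot1$, whereas selecting the second gives $3\cdot3$.

## VI. Numerical Example

Take $N=3$, equal priors, $P_{\rm FA,L}=P_{\rm MD,L}=0.2$, and binary trust values with $p_\alpha(1|1)=p_\alpha(0|0)=0.8$. Suppose that $\boldsymbol y=\boldsymbol a=(1,0,0)$. The values of $T$, to four decimal places, are as follows.

| $(u,v)$ | $(0,0)$ | $(1,0)$ | $(2,0)$ | $(0,1)$ | $(1,1)$ | $(2,1)$ |
|---|---|---|---|---|---|---|
| $\mathcal H_1$ | 0.0010 | 0.0205 | **0.4096** | 0.0003 | 0.0016 | 0.0190 |
| $\mathcal H_0$ | 0.0041 | 0.0205 | **0.1024** | 0.0051 | 0.0064 | 0.0190 |

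Under both hypotheses, the maximizer declares the two robots reporting $0$ malicious. The ratio of the maxima is $4$, so the FC overrules the majority and chooses $\mathcal H_1$.

## VII. Conclusion

Fixing two counts separates the A-GLRT likelihood into factors that can be maximized independently. This proves the tractability theorem of [1] directly, lowers its computational cost, and accommodates prior knowledge about the number of malicious robots. For the 2SA, a coupling proves optimality up to $N\delta_p$, provided that the worst case is taken over every admissible number of malicious robots.
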